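\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Local Max-Entropy Principle on Random Regular Graphs:\\ a Sharp Threshold for Exactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe approximation offers two ways to look for equilibrium: maximise a local entropy at fixed energy, or minimise a local free energy at fixed temperature. Peltre \cite{P22,P23} showed that both problems lead to the fixed points of belief propagation, and that the resulting relation between energy and temperature can be multivalued. It is natural to ask whether the extra equilibria describe the system or are artefacts of the approximation.

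We study this question for the ferromagnetic $q$-state Potts model on a random $d$-regular graph, with $q,d\ge3$. The free energy principle is known to be exact at every temperature \cite{DMSS,GSVY,BBC}, but its first-order transition skips an interval of energies. Cavity computations \cite{BG,Zhou} predict that the max-entropy principle gives the entropy on this interval, with a negative specific heat and a jump in temperature.

We prove this prediction for $q\le4$ and every $d$, and more generally for $q\le 4d-9$. The entropy is then given, on an explicit interval of energies, by fixed points that are unstable under belief propagation. We also show that the prediction is false in general, and find its threshold. As $q\to\infty$, the max-entropy principle is exact at all energies if $d\ge(c_*+\eps)\sqrt q\ln q$, and overestimates the entropy on an interval of energies if $d\le(c_*-\eps)\sqrt q\ln q$. The constant $c_*\approx0.0168$ is explicit.
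\end{abstract}

\section{Potts systems on random graphs: profiles and counting}

Fix integers $q,d\ge3$ and write $m=d-1$ and $r=q-1$. Let $G_n$ be a uniform random $d$-regular graph on $n$ vertices, with $dn$ even. A microstate is a colouring of the vertices with $q$ colours, and its energy is minus the number of monochromatic edges. We measure energy by the fraction $u$ of monochromatic edges, and consider the ferromagnetic range $1/q<u<1$. Let $N_n(u,\eps)$ be the number of colourings for which this fraction is within $\eps$ of $u$.

An event holds \emph{whp} if its probability tends to $1$ as $n\to\infty$ with all other parameters fixed. Limits in $q$ are always taken afterwards. We work in the configuration model, which suffices because it is simple with probability bounded away from zero \cite{Wormald}.

A \emph{profile} on a finite set of colours is a symmetric probability matrix $\pi$. We write $\alpha$ for its marginal, $(X,Y)$ for a pair with law $\pi$, and $P_{ij}=\pi_{ij}/\alpha_i$. The profile of a colouring is the distribution of the colours at the two ends of a uniform oriented edge. Profiles are compared in the $\ell^1$ norm.

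A profile also defines consistent beliefs, equal to $\pi$ on every edge and to $\alpha$ on every vertex. Their \emph{Bethe entropy} per vertex is
\begin{equation}
\check S(\pi)=\frac d2S(\pi)-mS(\alpha)=S(\alpha)-\frac d2I(\pi),\qquad I(\pi)=D(\pi\,\|\,\alpha\otimes\alpha),
\end{equation}
where $S$ is Shannon entropy and $D$ is relative entropy. We use three standard facts.
\begin{itemize}
\item[(F1)] There are $n^{O(1)}$ profiles that a colouring can have. For each of them, the expected number of colourings with that profile is $\exp(n\check S(\pi)+O(\ln n))$, uniformly in $\pi$. This is Stirling's formula; see for instance \cite{GSVY}.
\item[(F2)] For fixed $k$, whp only $o(n)$ edges lie on cycles of length at most $k$ \cite{Wormald}.
\item[(F3)] Suppose a function of a uniform pairing, or permutation, of at most $dn$ points changes by at most $C$ under a switching, or transposition. Then it deviates from its mean by $\eta n$ with probability at most $2e^{-cn}$, where $c=c(\eta,C,d)>0$ \cite{Wormald,McD}.
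\end{itemize}

For a positive probability vector $\alpha$ and $0\le\theta<1$, let
\[
\pi(\alpha,\theta)=\theta\operatorname{diag}(\alpha)+(1-\theta)\,\alpha\otimes\alpha .
\]
The \emph{projection} of a profile on a colour is the two-colour profile obtained by merging all the other colours into one, which we call $0$.

We shall need the second derivative of $\check S$ at a positive profile. Along $\pi(1+s\phi)$, with $\phi$ symmetric and $\E\phi=0$, it equals $m\,\E\big[\E[\phi\mid X]^2\big]-\frac d2\E\phi^2$. Take $\phi=f(X)+f(Y)-\psi(X,Y)$, where $Pf=\theta f$, $\E f=0$, $\E f^2=1$, and $\psi$ is symmetric with $\E[\psi\mid X]=0$. The second derivative becomes
\begin{equation}\label{hess}
(1+\theta)(m\theta-1)-\frac d2\,\E\psi^2 .
\end{equation}

Finally, $h$ and $\kl$ denote binary entropy and binary relative entropy, and
\[
J(v)=v\ln v-v+1,\qquad g(v)=\Big(1+\frac1v\Big)\ln(1+v)=1+\frac{J(1+v)}v .
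\]
The function $g$ increases from $1$ to $\infty$ on $(0,\infty)$. Since $J(v)=(v-1)^2\int_0^1\frac{1-s}{1+s(v-1)}\,ds$, the ratio $J(v)/(v-1)^2$ is decreasing, and it is at least $1/(2v)$ for $v\ge1$. Note also that $\kl(z\|a)\ge aJ(z/a)$.

\section{Local variational principles and their equilibria}

For homogeneous beliefs, the two principles compared in \cite{P22} take the following form.

\begin{Problem}[Max-entropy]\label{pbS}
Given $u\in(1/q,1)$, find the profiles on $q$ colours that attain
\[
\check s(u)=\max\{\check S(\pi):\tr\pi=u\}.
\]
We call them the \emph{maximisers} at $u$.
\end{Problem}

\begin{Problem}[Free energy]\label{pbF}
Given $\beta>0$, maximise $\check S(\pi)+\frac d2\beta\tr\pi$ over all profiles on $q$ colours.
\end{Problem}

The value of Problem \ref{pbF} is the limit of $\frac1n$ times the log-partition function of $G_n$, for every $q$, $d$ and $\beta$ \cite{DMSS,GSVY,BBC}. This determines only the concave envelope of the entropy. We ask whether Problem \ref{pbS} gives the entropy itself.

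\begin{Definition}
The max-entropy principle is \emph{exact at $u$} if, for every $\eta>0$ and all sufficiently small $\eps>0$, whp $|\frac1n\ln N_n(u,\eps)-\check s(u)|\le\eta$. It \emph{fails at $u$} if, for some $\eta,\eps>0$, whp $\frac1n\ln N_n(u,\eps)\le\check s(u)-\eta$.
\end{Definition}

\begin{Definition}
A profile $\pi$ is \emph{realised} if, for every $\eps>0$, whp at least $e^{n(\check S(\pi)-\eps)}$ colourings of $G_n$ have a profile within $\eps$ of $\pi$.
\end{Definition}

By (F1), Markov's inequality and compactness, we have two criteria.
\begin{itemize}
\item[(E)] If some maximiser at $u$ is realised, the principle is exact at $u$.
\item[(N)] If every maximiser at $u$ has a projection with negative Bethe entropy, the principle fails at $u$.
\end{itemize}
For (N), observe that whp no colouring has a profile in a small neighbourhood of the maximisers. Outside that neighbourhood, $\check S$ stays below $\check s(u)-\eta$ for some $\eta>0$ when $\tr\pi$ is close to $u$. The same first moment bound shows that the beliefs are correct whenever the principle is exact: for small $\eps$, all but an exponentially small fraction of the colourings counted by $N_n(u,\eps)$ have a profile close to a maximiser.

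The positive critical points of both problems are the homogeneous fixed points of belief propagation \cite{YFW,P22}. With $w=e^\beta-1$ and a probability vector $x$, they are
\begin{equation}\label{bp}
\pi_{ij}=\frac{x_ix_j(1+w\delta_{ij})}{Z},\qquad x_i\propto(1+wx_i)^m,\qquad Z=1+w\xi,\qquad \xi=\sum_ix_i^2 .
\end{equation}
Their transition matrix and energy satisfy
\begin{equation}\label{energy}
P_{ij}=\frac{x_j(1+w\delta_{ij})}{1+wx_i},\qquad \frac u{1-u}=(1+w)\frac{\xi}{1-\xi}.
\end{equation}
Two families will matter.

The \emph{symmetric} profile of energy $u$ has uniform $x$. It equals $\pi(\mathrm{unif},\theta)$ with $\theta=w/(q+w)$, and its Bethe entropy is $\ln q-\frac d2\kl(u\|1/q)$. The condition $m\theta\le1$ means $u\le u_1$, where
\[
1-u_1=\frac rq\cdot\frac{m-1}m .
\]

The \emph{ordered} profiles $\pi^y$, for $y>1$, favour colour $1$. They are given by
\begin{equation}\label{ord}
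t=y^m,\qquad T=y+\dots+y^{m-1}=\frac{t-y}{y-1},\qquad x=\frac{(t,1,\dots,1)}{t+r},\qquad w=\frac{t+r}T .
\end{equation}
Then $1+wx_2=1+1/T$ and $1+wx_1=y(1+1/T)$. Substitution gives
\begin{equation}\label{Ztau}
Z=\Big(1+\frac1T\Big)\frac{yt+r}{t+r},\qquad \tau:=q\xi-1=\frac{r(t-1)^2}{(t+r)^2},\qquad \frac{P_{11}}{P_{22}}=\frac ty .
\end{equation}
The projection $\bar\pi^y$ on colour $1$ is $\pi((a,1-a),\lambda)$, with
\begin{equation}\label{proj}
a=\frac{yt}{yt+r},\qquad \lambda=\frac{t(y+r)}{y(t+r)(1+T)},\qquad
\frac{\lambda^2}{a(1-a)}=(1-\lambda)^2\,\frac{t(y+r)^2}{ryT^2}.
\end{equation}
The function $f=(\one_{X=1}-a)/\sqrt{a(1-a)}$ satisfies $Pf=\lambda f$.

\begin{Definition}
The ordered profile $\pi^y$ is a \emph{saddle} if $m\lambda>1$.
\end{Definition}

By \eqref{hess}, a saddle is not even a local solution of Problem \ref{pbF}. Moreover $m\lambda=m(P_{11}-P_{21})$ is the derivative of the belief propagation update in the variable $\ln t$. A saddle is therefore unstable under that iteration, with any amount of damping.

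Barr\'e and Gon\c calves \cite{BG} and Zhou \cite{Zhou} derived the microcanonical behaviour of this model by the cavity method and tested it by simulation. The complete graph was treated rigorously in \cite{CET}. On random regular graphs, the work of Coja-Oghlan et al.\ on metastability \cite{CGGRSV} covers the stable fixed points. Shriver \cite{Shriver} gave a second moment criterion for the entropy of tree processes on random regular graphs. Gheissari, Perkins and Yap \cite{GPY} treated unstable fixed points of the Ising model at fixed magnetisation, below the reconstruction threshold. These results do not decide whether the saddles selected by Problem \ref{pbS} are realised, which is our subject.

\section{Exactness theorems}

We first give an explicit range in which the principle holds at every energy.

\begin{Theorem}\label{thm1}
If $dq^2\le4(d-1)^2(q-1)$, the max-entropy principle is exact at every $u\in(1/q,1)$. This includes $q\in\{3,4\}$ with any $d\ge3$, and all $q\le4d-9$.
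\end{Theorem}

For large $q$ we can locate the boundary of validity. Define
\begin{equation}\label{const}
g(w_*)=3,\qquad g(\tau_*)=2-\frac1{1+w_*},\qquad c_*=\frac1{2w_*\sqrt{\tau_*}} .
\end{equation}
Numerically, $w_*\approx15.80$, $\tau_*\approx3.541$ and $c_*\approx0.0168$.

\begin{Theorem}\label{thm2}
For every $\eps>0$, statements (a) and (b) hold for all sufficiently large $q$.
\begin{itemize}
\item[(a)] If $d\ge(c_*+\eps)\sqrt q\ln q$, the principle is exact at every $u\in(1/q,1)$.
\item[(b)] If $3\le d\le(c_*-\eps)\sqrt q\ln q$, it fails on a nonempty open interval of energies.
\end{itemize}
Moreover:
\begin{itemize}
\item[(c)] For fixed $d\ge3$ and $u\in(0,1)$, it fails at $u$ for all sufficiently large $q$.
\end{itemize}
\end{Theorem}

The third theorem describes the function $\check s$. Under the hypothesis of Theorem \ref{thm1} or \ref{thm2}(a), it therefore describes the true entropy. Define $u_2>u_1$ by
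\[
1-u_2=(1-u_1)\Big(1-\frac{(r-1)^2}{4r^2}\Big).
\]

\begin{Theorem}\label{thm3}
Let $q,d\ge3$.
\begin{itemize}
\item[(a)] There is $u_*\in(1/q,u_1]$ such that the symmetric profile is the only maximiser for $u<u_*$. At $u_*$, both the symmetric profile and an ordered profile are maximisers, and the ordered one has a strictly smaller $\beta$. The function $\check s$ is not differentiable at $u_*$.
\item[(b)] On $(u_1,u_2)$ every maximiser is a saddle, and $\check s$ is strictly convex. That is, the specific heat is negative.
\end{itemize}
\end{Theorem}

The proofs rest on six lemmas. The first two identify the maximisers. The next two reduce their realisation to that of a two-colour profile, for which the fifth gives criteria. The last compares the ordered and symmetric entropies when $q$ is large.

\begin{Lemma}\label{lem1}
Up to a permutation of the colours, a maximiser is either an ordered profile or the symmetric profile, and in the second case $u\le u_1$. The function $\check s$ is continuous on $(1/q,1)$.
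\end{Lemma}

\begin{proof}
The analysis of the fixed points follows \cite{DMSS,GSVY}, with one linear constraint added. Let $\pi$ be a maximiser and let $\pi'$ be another profile of trace $u$, with marginal $\alpha'$. As $s\downarrow0$,
\[
\check S((1-s)\pi+s\pi')-\check S(\pi)=s\ln\frac1s\,\Big(\frac d2\,\pi'\{\pi=0\}-m\,\alpha'\{\alpha=0\}\Big)+O(s).
\]
Suppose $\alpha_j=0$, and choose $i$ with $\alpha_i>0$. Let $\pi'$ have mass $u$ at $(i,i)$ and mass $(1-u)/2$ at each of $(i,j)$ and $(j,i)$. The bracket is then at least $(1-u)/2>0$, a contradiction. So $\alpha>0$. Taking $\pi'$ to be the symmetric profile now shows that $\pi>0$. Thus maximisers are interior, which makes $\check s$ lower semicontinuous. It is upper semicontinuous by compactness.

The Lagrange conditions give \eqref{bp} for some $w>-1$, with $x_i\propto\alpha_i^{m/d}$. All the $x_i$ solve one equation $x=C(1+wx)^m$. If $w\le0$ this equation has only one admissible solution, so $x$ is uniform and $u\le1/q$. Hence $w>0$. By strict convexity the $x_i$ take at most two values.

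Let $\theta_i=wx_i/(1+wx_i)$. The slope of $C(1+wx)^m$ at $x_i$ is $m\theta_i$. If there are two values, this slope exceeds $1$ at the larger.

If $x_i=x_j$ with $i\ne j$, then $\one_i-\one_j$ is an eigenvector of $P$ with eigenvalue $\theta_i$. The corresponding perturbation with $\psi=0$ preserves the trace, so \eqref{hess} forces $m\theta_i\le1$. For uniform $x$ this says $u\le u_1$. Otherwise it says that the larger value is taken only once, which gives \eqref{ord}.
\end{proof}

\begin{Lemma}\label{lem2}
\leavevmode
\begin{itemize}
\item[(a)] If $t<r$, then $\pi^y$ is a saddle. If $\pi^y$ is a saddle, then $y<r^2$ and $t<dq^2$.
\item[(b)] For fixed $q$ and $d$, the parameters $y$ of ordered maximisers are bounded away from $1$.
\item[(c)] Along any sequence of ordered maximisers with $q\to\infty$ and $3\le d\le q$, we have $t\to\infty$.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{proj},
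\[
\frac1\lambda=\frac{t+r}{y+r}\sum_{k=0}^{m-1}y^{-k}.
\]
The sum is at least $1$, and by convexity it is at most $\frac m2(1+y/t)$. The upper bound gives
\begin{equation}\label{gap}
m\lambda-1\ \ge\ 1-\frac1{m\lambda}\ \ge\ \frac{(t-y)(r-t)}{2t(y+r)},
\end{equation}
which is positive for $t<r$. The lower bound shows that a saddle has $t+r<m(y+r)$. If $y\ge r^2\ge4$, this would give $4^{m-1}\le y^{m-1}<3m/2$, which is false. So $y<r^2$, and then $t<dq^2$. This proves (a).

Now let $\pi^y$ be a maximiser with $t<r$. We apply \eqref{hess} with the eigenvector $f$ of eigenvalue $\lambda$, and with
\[
\psi=b\,\Big(\one_{X=Y}-\frac{1+w}{r+w}\Big)\one_{X\ne1,\,Y\ne1}.
\]
Then $\E[\psi\mid X]=0$. With $V=(1-a)P_{22}\,\frac{r-1}{r+w}$, we have $\E\psi^2=b^2V$ and $\E[\psi\one_{X=Y}]=bV$. Also
\begin{equation}\label{ftrace}
\E[f(X)\one_{X=Y}]=\sqrt{a(1-a)}\,P_{22}\,(t/y-1)>0 .
\end{equation}
Choose $b$ so that $bV$ is twice this quantity. The perturbation then preserves the trace, so \eqref{hess} is nonpositive:
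\[
m\lambda-1\le 2d\,aP_{22}\,\frac{r+w}{r-1}\,(t/y-1)^2 .
\]
Combining this with \eqref{gap} and dividing by $t/y-1$, we get
\[
\frac{y(r-t)}{2t(y+r)}\le2d\,aP_{22}\,\frac{r+w}{r-1}\,(t/y-1).
\]
As $y\downarrow1$ with $q,d$ fixed, the left side tends to $(r-1)/(2q)>0$ and the right side to $0$. This proves (b).

Suppose $q\to\infty$, $d\le q$ and $t$ stays bounded. The left side is then bounded away from $0$. On the right, $a=O(1/q)$, $P_{22}\le1/q+1/m$ and $w\le t+r$, so the right side is $O(1/q)$. This proves (c).
\end{proof}

The next lemma constructs colourings from percolation clusters, as in the Edwards--Sokal coupling \cite{ES}.

\begin{Lemma}\label{lem3}
Let $\pi=\pi(\alpha,\theta)$ and $\eps>0$. There is $\eta>0$ such that, for every fixed $k$, the following holds whp for all subgraphs $G'=(V',E')$ of $G_n$.

Open each edge of $G'$ independently with probability $\theta$, and suppose that the expected number of vertices in open clusters of size greater than $k$ is at most $\eta n$. Then $G'$ has at least
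\[
\exp\big(|V'|S(\alpha)-|E'|I(\pi)-\eps n\big)
\]
colourings whose vertex and oriented edge counts are within $\eps n$ of $|V'|\alpha$ and $2|E'|\pi$.
\end{Lemma}

\begin{proof}
Give the open clusters independent colours with law $\alpha$. A cluster with $v$ vertices has $e\ge v-1$ open edges, so $\alpha_i\le\alpha_i^{v-e}$. Summing over the possible sets of open edges, the probability of obtaining a colouring $\sigma$ is at most
\begin{equation}\label{atom}
\prod_{i\in V'}\alpha_{\sigma_i}\prod_{ij\in E'}\Big(1-\theta+\theta\,\frac{\one_{\sigma_i=\sigma_j}}{\alpha_{\sigma_i}}\Big)
=\prod_{i\in V'}\alpha_{\sigma_i}\prod_{ij\in E'}\frac{\pi_{\sigma_i\sigma_j}}{\alpha_{\sigma_i}\alpha_{\sigma_j}} .
\end{equation}

With probability at least $1/2-o(1)$, there are $\theta|E'|+o(n)$ open edges and at most $2\eta n$ vertices in clusters of size greater than $k$. Condition on such an outcome, and discard those vertices and their edges. The colours on a remaining open edge have law $\operatorname{diag}(\alpha)$. On a closed edge between distinct clusters they have law $\alpha\otimes\alpha$. A closed edge within a remaining cluster lies on a cycle of length at most $k$, so there are $o(n)$ of these by (F2).

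Each remaining cluster affects a bounded number of vertices and edges, so the counts have variance $O(n)$. Hence, with overall probability at least $1/3$, the counts are within $O(\eta n)$ of the stated values, with a constant that does not depend on $k$. For such a colouring, \eqref{atom} equals $\exp(-|V'|S(\alpha)+|E'|I(\pi)+O(\eta n))$. The claim follows for small $\eta$.
\end{proof}

Part (b) of the next lemma is a microcanonical counterpart of the reduction to two colours in \cite{BBC}.

\begin{Lemma}\label{lem4}
\leavevmode
\begin{itemize}
\item[(a)] If $m\theta\le1$, then $\pi(\alpha,\theta)$ is realised.
\item[(b)] If $\bar\pi^y$ is realised, then so is $\pi^y$.
\end{itemize}
\end{Lemma}

\begin{proof}
In (a), the size of a cluster is dominated by that of a branching process in which every individual but the root has $\mathrm{Binomial}(m,\theta)$ offspring. This process dies out almost surely, so Lemma \ref{lem3} applies to $G'=G_n$ for large $k$.

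For (b), write $\bar\pi=\bar\pi^y$. Given $X,Y\ne1$, the law of $(X,Y)$ under $\pi^y$ is $\pi'=\pi(\mathrm{unif},\theta')$ on $r$ colours, where $\theta'=w/(r+w)$. The chain rule gives
\begin{equation}\label{chain}
\check S(\pi^y)=\check S(\bar\pi)+(1-a)\ln r-\frac d2\,\bar\pi_{00}\,I(\pi').
\end{equation}
Let $p=\bar\pi_{00}/(1-a)=x_2(r+w)/(1+wx_2)$. The key inequality is
\[
m\,p\,\theta'=\frac m{1+T}<1 .
\]

Fix $\eps>0$, take $\eta$ from Lemma \ref{lem3} for $\pi'$, and choose $\ell$ with $\frac dm(mp\theta')^\ell\le\eta/2$. We identify a two-colouring with its set $A$ of vertices of colour $1$. Call $A$ \emph{tame} if the subgraph induced on its complement has at most $n(dm^{\ell-1}p^\ell+\eta/2)$ oriented self-avoiding paths of length $\ell$. In that case, $\theta'$-percolation on this subgraph opens at most $\eta n$ such paths on average. Every vertex of a cluster of size greater than $d^\ell$ starts one of them, so Lemma \ref{lem3} applies.

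We check that most sets are tame. Fix $A$ and condition on its profile, assumed to be within $\eps'$ of $\bar\pi$. The subgraph on the complement is obtained by ordering the half-edges of the complement uniformly and pairing consecutive ones in an initial segment of prescribed length. For small $\eps'$, the mean number of paths is at most $n(dm^{\ell-1}p^\ell+\eta/4)$. A transposition changes this number by a bounded amount. By (F3), $A$ is not tame with probability at most $2e^{-cn}$, where $c>0$ does not depend on $\eps'$.

By (F1), if $\eps'$ is small enough, whp at most $e^{n(\check S(\bar\pi)-c/2)}$ sets with profile within $\eps'$ of $\bar\pi$ are not tame. Take also $\eps'<\min(\eps,c/4)$. Since $\bar\pi$ is realised, whp at least $\frac12e^{n(\check S(\bar\pi)-\eps')}$ such sets are tame.

Colour the complement of each of them by Lemma \ref{lem3}. The resulting profiles are within $O(\eps)$ of $\pi^y$, because the entries $(1,j)$ are determined by the other entries and the marginal. By \eqref{chain}, we obtain at least $e^{n(\check S(\pi^y)-O(\eps))}$ colourings.
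\end{proof}

It remains to realise two-colour profiles with $m\lambda>1$. We use a second moment bound of the kind found in \cite{AN,BMNN}, Frieze's concentration argument \cite{Frieze}, and a restriction to sets without unusually dense subsets, an idea used for dense subgraphs in \cite{BBSV}. For small $a$, part (b) reaches the first moment bound asymptotically. This is what makes the threshold sharp.

\begin{Lemma}\label{lem5}
Let $\bar\pi=\pi((a,1-a),\lambda)$ and $R=\bar\pi_{11}/a^2=1+\lambda(1-a)/a$. Then $\bar\pi$ is realised in each of the following cases.
\begin{itemize}
\item[(a)] $d\lambda^2\le4a(1-a)$.
\item[(b)] For some $M\ge1$ and $\eps>0$, we have $R\le M$, $\,da\,J(R)\le(2-\eps)\ln(1/a)$ and $a\le a_0$. Here $a_0=a_0(M,\eps)>0$ does not depend on $d$.
\end{itemize}
\end{Lemma}

\begin{proof}
\emph{Reduction to an inequality.} Choose attainable profiles $\pi_n\to\bar\pi$. Call a set $A$ \emph{flat} if its profile is $\pi_n$ and, for every $B\subseteq A$, the three-colouring $(B,A\setminus B,A^c)$ has a profile of Bethe entropy at least $\check S(\pi_n)-n^{-1/2}$.

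By (F1) for three colours, the expected number of non-flat sets with profile $\pi_n$ is at most $n^{O(1)}e^{n\check S(\pi_n)-\sqrt n}$. The number $N$ of flat sets therefore has mean $e^{n\check S(\bar\pi)+o(n)}$.

A pair of sets $(A,A')$ is a colouring by $\{0,1\}^2$. Call a profile $\varpi$ on $\{0,1\}^2$ \emph{admissible} if each coordinate has profile $\bar\pi$, and the three-colour profile associated with $A$ and $B=A\cap A'$ has Bethe entropy at least $\check S(\bar\pi)$. We shall prove that
\begin{equation}\label{second}
\check S(\varpi)\le2\check S(\bar\pi)\qquad\text{for every admissible }\varpi .
\end{equation}
By (F1) and compactness, this implies $\E N^2\le e^{o(n)}(\E N)^2$. By the Paley--Zygmund inequality, $N\ge\E N/2$ with probability at least $e^{-o(n)}$.

For a constant $C$, let $W=\sum_A\exp(-Cn\|\pi^A-\bar\pi\|_1)$, where $\pi^A$ is the profile of $A$. With probability at least $e^{-o(n)}$, we have $\ln W\ge n\check S(\bar\pi)-o(n)$. A switching changes $\ln W$ by $O(C)$. By (F3), for every $\eta>0$, whp $\ln W\ge n(\check S(\bar\pi)-\eta)$. The sets with $\|\pi^A-\bar\pi\|_1>\eta$ contribute at most $2^ne^{-C\eta n}$, which is negligible for large $C$. Every other set contributes at most $1$. So \eqref{second} implies that $\bar\pi$ is realised.

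\emph{A general bound.} Let $((X,X'),(Y,Y'))$ have law $\varpi$, and let $\gamma$ be the law of $(X,X')$. Put
\[
z=\mathbb P(X'=1\mid X=1),\qquad \rho=\E f(X)f(X')=\frac{z-a}{1-a},
\]
where $f=(\one_1-a)/\sqrt{a(1-a)}$. The density of $\bar\pi$ with respect to the product of its marginals is $\kappa=1+\lambda f(X)f(Y)$. Let $\kappa'$ be the same function of $(X',Y')$. Then
\[
\check S(\varpi)-2\check S(\bar\pi)=-I(\gamma)+\frac d2\Big(\E_\varpi\ln(\kappa\kappa')-D(\varpi\,\|\,\gamma\otimes\gamma)\Big).
\]
By the Gibbs variational inequality, for any function $\phi$ the last bracket is at most
\begin{equation}\label{gibbs}
\ln\E_{\gamma\otimes\gamma}\big[\kappa\kappa'e^{-\phi}\big]+\E_\varpi\phi .
\end{equation}
Since $\E_{\gamma\otimes\gamma}[\kappa\kappa']=1+\lambda^2\rho^2$, the choice $\phi=0$ gives
\begin{equation}\label{plain}
\check S(\varpi)-2\check S(\bar\pi)\le-I(\gamma)+\frac d2\lambda^2\rho^2 .
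\end{equation}
Pinsker's inequality, applied conditionally on $X$, gives $I(\gamma)\ge2a(1-a)\rho^2$. This proves \eqref{second} in case (a).

\emph{Case (b), small overlaps.} Put $\mu=da$, $L=\ln(1/a)$ and $z_0=1/(4M)$. The error terms below refer to $a\to0$ and depend only on $M$. We have
\begin{equation}\label{muR}
\mu(R-1)^2\le2R\mu J(R)\le4ML,\qquad \lambda\rho=\frac{a(R-1)(z-a)}{(1-a)^2}.
\end{equation}
Hence $\frac d2\lambda^2\rho^2\le(2+o(1))ML\,a(z-a)^2$. For $z\le z_0$, the monotonicity of $J(v)/(v-1)^2$ gives
\[
I(\gamma)\ge a^2J(z/a)\ge\frac{a^2J(z_0/a)}{(z_0-a)^2}(z-a)^2=(4+o(1))ML\,a(z-a)^2 .
\]
So \eqref{second} follows from \eqref{plain}.

\emph{Case (b), large overlaps.} Let $z>z_0$, and let $\nu$ be the $\varpi$-probability that both ends of an edge lie in $B$. By the chain rule, the three-colour profile has Bethe entropy $\check S(\bar\pi)+a\,h(z)-\frac d2D_3$. Here $D_3$ is its relative entropy with respect to the profile obtained from $\bar\pi$ by putting each end of colour $1$ in $B$ independently with probability $z$.

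Restricting to edges inside $A$ and using Pinsker's inequality,
\[
D_3\ge2a^2R\,\Big(\frac\nu{a^2R}-z^2\Big)^2 .
\]
Admissibility says that $\frac d2D_3\le a\,h(z)\le a$. Therefore
\[
\nu\le a^2R\,\big(z^2+(\mu R)^{-1/2}\big).
\]

In \eqref{gibbs}, take $\phi=\ln R$ when both ends lie in $B$, and $\phi=0$ otherwise. On that event $\kappa\kappa'=R^2$, so \eqref{gibbs} is at most
\[
\lambda^2\rho^2-a^2z^2R(R-1)+\nu\ln R .
\]
We have $\lambda^2\rho^2\le a^2z^2(R-1)^2/(1-a)^2$ and $(R-1)^2-R(R-1)+R\ln R=J(R)$. Also $I(\gamma)\ge a\kl(z\|a)\ge a(zL-\ln2)$. Together these give
\[
\frac{\check S(\varpi)-2\check S(\bar\pi)}a\le-zL+\ln2+\frac\mu2z^2J(R)+O\big(a\mu(R-1)^2\big)+\frac12\sqrt{\mu R}\,\ln R .
\]
By \eqref{muR} and $\ln R\le R-1$, the last two terms are $O(\sqrt L)$. The right side is thus at most $-\frac\eps2z_0L+O(\sqrt L)$, which is negative for small $a$.
\end{proof}

Let $\Delta$ be $\check S(\pi^y)$ minus the Bethe entropy of the symmetric profile with the same energy. An ordered maximiser has $\Delta\ge0$.

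\begin{Lemma}\label{lem6}
Consider a sequence of ordered profiles with $q\to\infty$, $t\to\infty$ and $t/q\to0$, and arbitrary $d\ge3$. Then
\begin{equation}\label{as1}
w\sim\frac{q(y-1)}t,\qquad\tau\sim\frac{t^2}q .
\end{equation}
If moreover $yt/q\to0$, then $u\to0$, $\,a\sim yt/q$, $\,R\sim(1+w)/y^2$, and
\begin{equation}\label{as2}
\frac{2q}{d\tau}\,\Delta=(1+o(1))(1+w)\,g(\tau)-(1+o(1))\Big(1+\frac{2m}dw\Big).
\end{equation}
\end{Lemma}

\begin{proof}
Since $T\ge t/y\ge\sqrt t\to\infty$, we have $T\sim t/(y-1)$, and \eqref{as1} follows. If $yt/q\to0$, then $Z\to1$ and $\xi\to0$. Hence $1-u=(1-\xi)/Z\to1$ and $qu\sim(1+w)(1+\tau)$. The estimate for $a$ follows from \eqref{proj}, and that for $R$ from $R=(1+w)Z/(1+wx_1)^2$.

By \eqref{bp}, $\alpha_i\propto(1+wx_i)^d$ and $\kl(u\|\xi)=u\ln(1+w)-\ln Z$. Thus
\begin{align*}
\check S(\pi^y)&=\ln\sum_i(1+wx_i)^d-d\ln Z-\frac d2\kl(u\|\xi)\\
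&=\ln(t+r)-m\ln\frac{yt+r}{t+r}-\frac d2\kl(u\|\xi).
\end{align*}
Subtracting $\ln q-\frac d2\kl(u\|1/q)$ gives the exact formula
\[
\Delta=\ln\frac{t+r}q-m\ln\Big(1+\frac{t(y-1)}{t+r}\Big)+\frac d2\,u\ln(1+\tau)+\frac d2(1-u)\ln\Big(1-\frac\tau r\Big).
\]
The second term is asymptotic to $-mt(y-1)/q\sim-mw\tau/q$. The first is at most $t/q$, which is negligible in comparison because $m(y-1)\ge\ln t\to\infty$. The third and fourth terms are asymptotic to $\frac{d\tau}{2q}(1+w)g(\tau)$ and $-\frac{d\tau}{2q}$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemmas \ref{lem1} and \ref{lem4}, every maximiser that is not a saddle is realised, for all $q$ and $d$. For a saddle it suffices to realise the projection.

A saddle has $1-\lambda<(m-1)/m$. By Lemma \ref{lem2}(a) it has $1<y<r^2$, and hence $(y+r)^2/y\le q^2$. The inequality of arithmetic and geometric means gives $T\ge(m-1)\sqrt t$. So \eqref{proj} yields
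\[
\frac{d\lambda^2}{a(1-a)}\le\frac{dq^2}{m^2r}\le4 .
\]
Lemma \ref{lem5}(a) and criterion (E) finish the proof. For the special cases, write the hypothesis as $q+1+\frac1{q-1}\le4d-8+\frac4d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(a)]
Theorem \ref{thm1} covers $d\ge q$. As above, only saddles need to be considered. Take any sequence of saddle maximisers with $q\to\infty$ and $(c_*+\eps)\sqrt q\ln q\le d\le q$. It suffices to show that Lemma \ref{lem5} applies along a subsequence.

By Lemma \ref{lem2}, $t\to\infty$ and $t<q^3$. Hence $y\to1$, $\,y-1\sim(\ln t)/d$ and $T\sim dt/\ln t$.

If $t\ge q^{2/3}$ along a subsequence, then \eqref{proj} gives
\[
\frac{d\lambda^2}{a(1-a)}\le(1+o(1))\frac{q\ln^2t}{dt}\longrightarrow0,
\]
and Lemma \ref{lem5}(a) applies.

Suppose now that $t<q^{2/3}$. Lemma \ref{lem6} and \eqref{proj} give
\begin{equation}\label{scal}
a\sim\frac tq,\qquad\lambda\sim\frac{\ln t}d,\qquad R-1\sim w\sim\frac{q\ln t}{dt},\qquad
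\frac{da\,J(R)}{\ln(1/a)}\sim\big(g(w)-1\big)\frac{\ln t}{\ln(q/t)} .
\end{equation}
Pass to a subsequence on which $w\to w_\infty\in[0,\infty]$. We claim that $w_\infty<w_*$.

If not, $\Delta\ge0$ and \eqref{as2} give $\liminf g(\tau)\ge2-1/(1+w_*)$. Thus $t\ge(1-o(1))\sqrt{q\tau_*}$. As $(\ln t)/t$ decreases for large $t$,
\[
w\le(1+o(1))\frac{\sqrt q\ln q}{2d\sqrt{\tau_*}}\le(1+o(1))\frac{c_*}{c_*+\eps}\,w_*,
\]
which is a contradiction.

In particular $R$ is bounded. If $w_\infty=0$, the last expression in \eqref{scal} tends to $0$, because $\ln t/\ln(q/t)\le2$. If $w_\infty>0$, then $t\sim q\ln t/(dw)=O(\sqrt q)$, so its upper limit is at most $g(w_\infty)-1<2$. Since $a\to0$, Lemma \ref{lem5}(b) applies in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
The set of energies at which the principle fails is open, by continuity of $\check s$. So it suffices to find one such energy. Arguing by subsequences, we may assume that $q\to\infty$ and $d/(\sqrt q\ln q)\to c\in[0,c_*)$.

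\emph{Choice of the energy.} We choose $\tau_0>1$ such that, with $w_0=1/(2c\sqrt{\tau_0})\in(0,\infty]$,
\[
w_0>w_*,\qquad g(\tau_0)>2-\frac1{1+w_0}.
\]
If $c=0$, take $\tau_0=4$, for which $g(\tau_0)>2$. If $c>0$, take $\tau_0$ slightly below $(2cw_*)^{-2}$, a number that exceeds $\tau_*$.

Let $y_0^m=\sqrt{q\tau_0}$, and let $u_0$ be the energy of $\pi^{y_0}$. Since $yt\le t^{3/2}$ for every ordered profile, all of Lemma \ref{lem6} applies to $\pi^{y_0}$. In particular $u_0\to0$. If $c>0$, the parameter $w$ of this profile tends to $w_0$. For either choice of $\tau_0$, \eqref{as2} then shows that $\Delta>0$ for large $q$. Every maximiser at $u_0$ is therefore ordered.

\emph{Location of the maximisers.} Take any sequence of maximisers $\pi^y$ at $u_0$. By Lemma \ref{lem2}(c), $t\to\infty$. Since $\xi\le u_0\to0$, we also have $t/q\to0$. By \eqref{energy} and \eqref{as1},
\[
qu_0\sim1+\tau+(y-1)\sqrt q\,\big(\tau^{1/2}+\tau^{-1/2}\big).
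\]
The same relation holds with $y_0,\tau_0$ in place of $y,\tau$. Now $\tau$ increases with $y$, and both $1+\tau$ and $\tau^{1/2}+\tau^{-1/2}$ increase strictly for $\tau>1$. Hence $\limsup\tau\le\tau_0$.

It follows that $t\le(1+o(1))\sqrt{q\tau_0}$ and $yt/q\to0$. From $y-1\ge(\ln t)/d$ and \eqref{as1} we get $\liminf w\ge w_0$. Since $\Delta\ge0$ and $2m/d\ge4/3$, \eqref{as2} shows that $\liminf g(\tau)>1$. So $t$ is of order exactly $\sqrt q$.

\emph{The projection has negative entropy.} We have $h(a)\le a\ln(e/a)$. Also $I(\bar\pi^y)\ge a^2J(R)$, since $I(\bar\pi^y)$ is the mean of $J(\kappa)\ge0$ under the product of the marginals. Thus $\check S(\bar\pi^y)<0$ as soon as
\[
Q:=\frac{da\,J(R)}{2\ln(e/a)}>1 .
\]
Passing to subsequences, there are two cases.

If $y\to1$, then $R\sim1+w$ and $da\,w\sim\ln t\sim\ln(e/a)$. Hence $Q\sim(g(w)-1)/2$, whose lower limit exceeds $1$ because $w_0>w_*$.

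If $y$ is bounded away from $1$, then $w\to\infty$ and $aR\sim1-1/y$. So $\ln R\sim\ln(1/a)$ and $Q\sim\frac d2(1-1/y)$. As $y^m\to\infty$, along a further subsequence either $d\to\infty$ or $y\to\infty$. Hence $\liminf Q\ge3/2$.

For large $q$, every maximiser at $u_0$ thus has a projection with negative Bethe entropy, and criterion (N) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(c)]
Consider the profile of trace $u$ that has some mass at $(1,1)$ and spreads the rest uniformly over the pairs of other colours. Its Bethe entropy is $(1-u)\ln q+O(1)$. That of the symmetric profile is $(1-\frac d2u)\ln q+O(1)$. For large $q$, the maximisers are therefore ordered.

By Lemma \ref{lem2}(c), $y\to\infty$. Then $1-P_{11}\le1/y\to0$ and $P_{22}\le1/q+1/(1+T)\to0$. Since $u=aP_{11}+(1-a)P_{22}$, the projection tends to $\operatorname{diag}(u,1-u)$. The Bethe entropy of this limit is $(1-\frac d2)h(u)<0$, so (N) applies.
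\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) By Lemma \ref{lem1}, all maximisers are ordered for $u>u_1$. Let $u_*\le u_1$ be the infimum of the energies that have an ordered maximiser. Since $u\ge\xi$, Lemma \ref{lem2}(b) gives $u_*>1/q$. The same two facts confine the parameters $y$ of ordered maximisers near $u_*$ to a compact subset of $(1,\infty)$. By continuity of $\check s$, both an ordered profile and the symmetric profile are maximisers at $u_*$.

The ordered one has the larger $\xi$, so by \eqref{energy} it has the smaller $\beta$. Move each of the two along a line that changes the trace. This gives two smooth lower bounds for $\check s$ that touch it at $u_*$ with different slopes $-\frac d2\beta$. So $\check s$ is not differentiable there.

(b) For an ordered profile, \eqref{Ztau} gives
\[
1-u=\frac{1-\xi}Z=\frac rq\Big(1-\frac{(t-1)^2}{(t+r)^2}\Big)\frac T{1+T}\cdot\frac{t+r}{yt+r}.
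\]
Writing $y=e^{2s}$, we have
\[
\frac T{1+T}=\sqrt y\;\frac{\sinh((m-1)s)}{\sinh(ms)}\le\sqrt y\;\frac{m-1}m .
\]
If $t\ge r$, then $\frac{yt+r}{t+r}\ge\frac{1+y}2\ge\sqrt y$ and $\frac{t-1}{t+r}\ge\frac{r-1}{2r}$, so $u\ge u_2$. For $u_1<u<u_2$, every maximiser is therefore ordered with $t<r$. It is a saddle by Lemma \ref{lem2}(a).

Move such a maximiser in the direction $\phi=f(X)+f(Y)$. By \eqref{ftrace} the trace changes at a nonzero constant rate, and by \eqref{hess} the Bethe entropy has a positive second derivative. So at every point of $(u_1,u_2)$, the function $\check s$ is touched from below by a strictly convex function. Consequently, $\check s$ minus an affine function never has a local maximum in this interval. As $\check s$ is continuous, it is strictly convex there.
\end{proof}

\section{Conclusion}

The two local principles have the same critical points, but they do not have the same range of validity. For the Potts ferromagnet on random regular graphs, the free energy principle is always exact. The max-entropy principle makes a stronger claim, and as $q\to\infty$ that claim holds at all energies above the threshold $d\sim c_*\sqrt q\ln q$ and not below it.

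When the principle is exact, the folded energy--temperature relation discussed in \cite{P22} has a physical meaning. On the interval $(u_1,u_2)$, typical microstates are described by fixed points that repel belief propagation at constant temperature. The corner of the entropy predicted in \cite{Zhou} and the negative specific heat predicted in \cite{BG}, where $q=3$, are then properties of the true model.

When the principle fails, the cause is the class of the dominant colour. The Bethe entropy rewards a small, dense class, because each vertex outside it can choose among $q-1$ colours. Below the threshold, this reward selects a class so dense that the graph contains no such set. The two equations in \eqref{const} record this competition. In the limit, $g(w)=3$ marks where the dense sets cease to exist, and $g(\tau)=2-1/(1+w)$ marks where the ordered profile overtakes the symmetric one.

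Some questions remain. Theorem \ref{thm2} is asymptotic in $q$, and we do not determine the first $q$ at which the principle fails for a given small degree. We do not compute the true entropy at the energies where it fails. Finally, Problem \ref{pbS} is posed over homogeneous beliefs. It would be interesting to know how much of the true entropy at those energies is captured by fixed points that depend on the graph.

\end{document}
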